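# HEAT: Monte-Carlo Planning for Continuous Control at the Parametric Rate from Almost Every State

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Monte-Carlo tree search with continuous actions depend on the near-optimality dimension of unknown $Q$-functions. In the worst case, the exponent of the sample complexity grows with the product of the action dimension $m$ and the search depth $D$. We show that in smooth control problems this growth is confined to exceptional states. We bound the sets of near-optimal actions, at every depth, by an oscillatory integral that involves only the one-step reward and dynamics. This bound needs no regularity of the value function.

For smooth invertible control systems with a strongly convex action cost, a tree search then reaches accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-2})$ samples on average over the query state, for every fixed $m$ and $D$. The worst state can require $\Omega(\varepsilon^{-2-mD/2})$ samples. We also determine the optimal average exponent for Lipschitz and Hölder problems. For deterministic infinite-horizon problems with semiconvex $Q$-functions, the average cost is polynomial with an asymptotically sharp exponent, while the worst-state cost is superpolynomial. The model is never perturbed, and the transitions need not be noisy.

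## 1 Introduction

Monte-Carlo tree search (MCTS) estimates the value of one state without solving the whole control problem. This is especially attractive in robotics, where states and actions are continuous. HOOT (Mansley et al., 2011) handles continuous actions by placing the bandit algorithm HOO (Bubeck et al., 2011) at each node of the tree. Mao et al. (2020) gave a non-asymptotic analysis of a variant, POLY-HOOT, with an error term $O(n^{-\zeta})$ after $n$ simulations.

Two things separate such a bound from the parametric rate $n^{-1/2}$. First, the exponent decays with depth: the parameter recursion of POLY-HOOT forces $\zeta\le 2^{-2^{D-1}}$. Second, it depends on the near-optimality dimension, which measures how many actions are almost optimal at each node. That dimension is a property of the solution, so the user cannot read it off the model. A better algorithm does not remove this second difficulty. Even a smooth problem can hide a narrow peak among its $mD$ action coordinates.

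One would like to argue that such degenerate states are rare. The obstacle is that a planner does not visit typical states. It follows near-optimal actions, and these could steer it toward the degenerate states. We need to control the number of near-optimal actions and their destinations together.

We do this with one operator inequality. The gap $V(s)-Q(s,a)$ equals $-r(s,a)$ plus a function of the current state and a function of the resulting state. Weight each action by $e^{-z(V-Q)}$. For imaginary $z$, the two unknown functions become factors of modulus one, and they drop out of every $L^2$ operator norm. Since the gap is nonnegative, a bound for imaginary $z$ extends to positive $z$, where the weight selects the near-optimal actions.

**Contributions.** First, we prove this inequality (Theorem 2) and verify its hypothesis from the dynamics and action cost of standard control systems (Section 5). Second, we use it to bound the average sample complexity of a tree search, Hierarchical Elimination Applied to Trees (HEAT), for deterministic and stochastic transitions (Theorem 1). Third, we prove matching lower bounds and show that averaging over states is necessary (Theorem 3).

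For deterministic transitions, $L$-semiconvex $Q$-functions and action cost $\mu|a|^2/2$, the results are as follows. The $o(1)$ refers to $L/\mu\to\infty$.

| | Worst query state | Average query state |
|---|---|---|
| Fixed depth $D$ | $\Omega(\varepsilon^{-2-mD/2})$ | $\tilde\Theta(\varepsilon^{-2})$ |
| Infinite horizon, discount $\gamma$ | $\exp(\Omega(\ln^2(1/\varepsilon)))$ | $\varepsilon^{-(1+o(1))\frac{m\ln(L/\mu)}{2\ln(1/\gamma)}}$ |

Thus a continuum of actions costs, on average, about as much as $(L/\mu)^{m/2}$ discrete actions, however small $\varepsilon$ is.

**Related Work.** Polynomial rates for MCTS are given by Shah et al. (2022) for finite actions. For continuous actions they are given by Auger et al. (2013), Mao et al. (2020) and Dam (2025). These three works assume, or take as a parameter, a description of the near-optimal actions. Fast rates in near-optimality dimension zero are familiar in optimistic optimization (Munos, 2014). Akian et al. (2023) obtain a dimension-independent exponent for known deterministic models, assuming strongly concave value functions. We derive the required geometry from the model and assume no concavity of the values.

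Sparse sampling (Kearns et al., 2002) and open-loop planning (Bubeck and Munos, 2010) avoid dependence on the state space when actions are finite. Rust (1997), Belomestny (2026) and Lev-Yehudi and Indelman (2026) gain efficiency from continuity or overlap of transition laws. Our mechanism also works when these laws are point masses.

Almost-everywhere second differentiability of semiconvex value functions is classical (Cannarsa and Sinestrari, 2004). The closest quantitative precedents we know are the one-step estimates for the duality gap in optimal transport (Carlier et al., 2023). Deriving sublevel bounds from oscillatory bounds is a known technique (Carbery et al., 1999), and viewing the gap as a shaped reward goes back to Ng et al. (1999). To our knowledge, the operator bound for Bellman gaps and its consequences for planning are new.

The algorithm uses standard components: elimination (Even-Dar et al., 2006), adaptive refinement (Kleinberg et al., 2008), and multilevel Monte Carlo (Giles, 2008; Syed and Wang, 2023; Beck et al., 2025).

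**Outline.** Section 2 fixes notation. Section 3 describes the algorithm and assumptions. Section 4 states the theorems, Section 5 applies them to control systems, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Markov Decision Processes

The state space $S$ is standard Borel, and the action space is $A=[-\frac12,\frac12]^m$. Action $a$ at state $s$ yields a random reward in $[0,1]$ with mean $r(s,a)$. It leads to a *post-decision state* $F(s,a)\in S$, and the next state is drawn from $P(\cdot\mid F(s,a))$. Transitions are *deterministic* if every $P(\cdot\mid y)$ is a point mass.

The discount factor is $\gamma\in(0,1)$, and $B=1/(1-\gamma)$. The model is Borel, and "measurable" means universally measurable. We write $P\varphi(y)=\int\varphi\,dP(\cdot\mid y)$, and $|\cdot|$ is the Euclidean norm.

### 2.2 Monte-Carlo Planning

Fix a depth $D$ and a Borel leaf oracle $\hat V:S\to[0,B]$. Put $V_D=\hat V$ and, for $t<D$,

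$$
W_t=\gamma PV_{t+1},\qquad Q_t(s,a)=r(s,a)+W_t(F(s,a)),\qquad V_t(s)=\sup_{a\in A}Q_t(s,a).
$$

If $V^*$ is the optimal value function, then $\|V_0-V^*\|_\infty\le\gamma^D\|\hat V-V^*\|_\infty$. We also allow $D=\infty$, with $V_t=V^*$ for all $t$. The *gap* is

$$
\Delta_t(s,a)=V_t(s)-Q_t(s,a)\in[0,B].
$$

A planner receives a query state $s$ and must estimate $V_0(s)$. One simulator call at a state-action pair returns a fresh reward and next state. We write $N(s)$ for the expected number of calls. The notation $\tilde O$ hides powers of $\ln(1/\varepsilon)$ and $\ln(1/\delta)$, where $\delta$ is the failure probability. Implied constants may depend on all other parameters.

### 2.3 Hierarchical Partitions

A *face* $E$ of $A$ is a product of $m$ factors, each equal to $\{-\frac12\}$, $\{\frac12\}$ or $[-\frac12,\frac12]$. Let $\sigma_E$ be the uniform probability measure on $E$. There are $3^m$ faces, including $A$, and

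$$
\sum_E x^{\dim E}=(2+x)^m. \tag{1}
$$

Each face is the root, at depth $0$, of a tree of closed *cells*. The children of a cell are obtained by halving all its nondegenerate sides. The *core* $C^\circ$ is the cell $C$ shrunk by a factor of two about its center. A depth-$h$ cell of a $j$-dimensional face has $\sigma_E(C^\circ)=2^{-(h+1)j}$.

## 3 Algorithm: HEAT

HEAT takes smoothness parameters $\nu>0$ and $\beta\in(0,2]$, and we write $\nu_h=\nu2^{-\beta h}$. It also takes $\theta\in(0,\frac12]$ small enough that

$$
\varrho:=\gamma/(1-\theta)^2<1 .
$$

Its output is $\mathrm{Value}(0,s,\varepsilon)$. The subroutine $\mathrm{Action}(t,s,a,\eta)$, given in Appendix A, estimates $Q_t(s,a)$ to accuracy $\eta$ by calling Value at depth $t+1$.

> **Algorithm 1:** $\mathrm{Value}(t,s,\varepsilon')$
>
> 1. If $\varepsilon'\ge B$, return $0$. Otherwise, if $t=D$, return $\hat V(s)$.
> 2. Let $H=\min\{h\ge0:\nu_h\le\theta\varepsilon'\}$, and let $\mathcal C_0$ be the set of faces.
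> 3. For $h=0,\dots,H$:
>    - Set $\eta_h=(1-\theta)\varepsilon'\,2^{\beta(H-h)}$.
>    - For each $C\in\mathcal C_h$, draw $a_C$ uniformly from $C^\circ$ and set $X_C=\mathrm{Action}(t,s,a_C,\eta_h)$.
>    - Set $M_h=\max_{C\in\mathcal C_h}X_C$.
>    - Let $\mathcal C_{h+1}$ consist of the children of the cells with $X_C\ge M_h-3\eta_h$.
> 4. Return $M_H$.

Three features matter for the analysis.

**1. Random Actions within Cells.** The cost of a node becomes an integral of downstream costs over its near-optimal actions. This is the form our inequality controls.

**2. Separate Search of Faces.** An optimal action may saturate a constraint. Searching the corresponding face keeps the discretization error quadratic in smooth problems.

**3. Accuracy Matched to Cell Size.** Coarse cells receive coarse estimates, and the required accuracy relaxes by at least a factor $1/\varrho$ at each depth.

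### 3.1 Analysis Setup

**Assumption 1 (Smoothness).** For every $t<D$ and $s\in S$:

(a) there is a path of cells $C_0^*,C_1^*,\dots$, starting at a root, with $\Delta_t(s,\cdot)\le\nu_h$ on $C_h^*$;

(b) for every depth-$h$ cell $C$, every $a\in C^\circ$ and every $b\in C$, we have $\Delta_t(s,b)\le4\Delta_t(s,a)+\nu_h$.

*Remark 1.* This follows from the weak Lipschitz assumption of HOO and POLY-HOOT with dissimilarity $\nu\|a-b\|_\infty^\beta$. It also holds, with $\beta=2$ and $\nu=mL/2$, if every $Q_t(s,\cdot)$ is *$L$-semiconvex*, meaning that $Q_t(s,a)+L|a|^2/2$ is continuous and convex in $a$. Semiconvexity allows the kinks created by maximization. Both claims are proved in Lemma 4.

**Assumption 2 (Dispersion).** There are a probability measure $\lambda$ on $S$ and constants $\kappa\ge1$, $\mu>0$ and $k\ge2$ such that:

(a) $\lambda P\le\kappa\lambda$;

(b) for every $j$-dimensional face $E$ and every $\tau\in\mathbb R$, the operator

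$$
U_{E,\tau}\varphi(s)=\int_E e^{\mathrm i\tau r(s,a)}\varphi(F(s,a))\,\sigma_E(da)
$$

has norm at most $\kappa\min\{1,(\mu|\tau|)^{-j/k}\}$ on $L^2(\lambda)$. At $\tau=0$ the bound is $\kappa$.

*Remark 2.* No value function appears in Assumption 2. Section 5 shows that it holds with $k=2$ for control systems that have a diagonal quadratic action cost and do not collapse volume. The state reward may be any measurable function. HEAT does not need to know $\lambda,\kappa,\mu$ or $k$.

From now on, $\|\cdot\|$ is the norm of $L^2(\lambda)$, and

$$
d=m\left(\frac1\beta-\frac1k\right)\ge0 .
$$

## 4 Main Results

### 4.1 Convergence of HEAT

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,\frac12]$. At every state $s$, the output of HEAT is within $\varepsilon$ of $V_0(s)$ with probability at least $1-\delta$. Its expected cost satisfies the following bounds.*

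*(a) If $D$ is finite, then*

$$
\|N\|=\tilde O\big(\varepsilon^{-2-Dd}\big).
$$

*For deterministic transitions, $\|N\|=O(\varepsilon^{-2-Dd}\ln\frac1{\varepsilon\delta})$. If the rewards are also noiseless, $\|N\|=O(\varepsilon^{-Dd}\ln^D\frac1\varepsilon)$.*

*(b) Let $D=\infty$ and $k=2$. Suppose every $Q_t(s,\cdot)$ is $L$-semiconvex, and use $\beta=2$, $\nu=mL/2$. For deterministic transitions,*

$$
\|N\|=\tilde O\Big(\varepsilon^{-\max\{2,\ \ln K/\ln(1/\varrho)\}}\Big),\qquad
K=2\kappa^{3/2}(2e)^m\Big(1+\sqrt{\tfrac{200L}{\theta\mu}}\Big)^m .
$$

*For stochastic transitions and fixed $\delta$, $\|N\|\le\varepsilon^{-O(\ln\ln(1/\varepsilon))}$ as $\varepsilon\to0$.*

*Proof sketch.* The proof in Appendix C has three steps.

**1. Elimination.** When the estimates are accurate, every action tried at level $h\ge1$ has gap $O(\nu_h)$.

**2. Average branching.** The cost of that level is at most an integral of downstream costs over these actions, divided by the volume of a core. Theorem 2 bounds the norm of this operation by $O(2^{\beta hd})$.

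**3. Induction.** Operator bounds compose across depths. When $d=0$, the branching factor does not depend on the accuracy. ∎

Smooth problems with quadratic action costs have $\beta=k=2$, so $d=0$. Lipschitz problems with such costs have $d=m/2$.

*Remark 3.* By Cauchy–Schwarz, the bounds apply to the mean cost under any query distribution with a density in $L^2(\lambda)$. They also hold at $\lambda$-almost every individual state, with a state-dependent constant and one more logarithm. To see this, fix $\delta$ and round $\varepsilon$ down to $2^{-l}$. Let $N^{(l)}$ be the cost and $b_l$ its bound. Then $\sum_l (N^{(l)}/(l\,b_l))^2$ is integrable, hence finite almost everywhere.

### 4.2 Near-Optimal Actions Disperse

The key step uses no smoothness assumption.

**Theorem 2.** *Let Assumption 2(b) hold. For every $t<D$, every $j$-dimensional face $E$, every $z>0$ and every $\varphi\in L^2(\lambda)$,*

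$$
\left\|\int_E e^{-z\Delta_t(\cdot,a)}\varphi(F(\cdot,a))\,\sigma_E(da)\right\|\le\kappa(\mu z)^{-j/k}\|\varphi\| . \tag{2}
$$

*In particular, for $\varphi\ge0$ and $\eta>0$,*

$$
\left\|\int_E \mathbf 1\{\Delta_t(\cdot,a)\le\eta\}\,\varphi(F(\cdot,a))\,\sigma_E(da)\right\|\le\kappa e^m\Big(\frac{\eta}{m\mu}\Big)^{j/k}\|\varphi\| . \tag{3}
$$

*For each $\beta\in(0,2]$ and $\lambda$-almost every $s$, the near-optimality dimension of $Q_t(s,\cdot)$ with respect to $\nu\|a-b\|_\infty^\beta$ is at most $d$.*

Taking $\varphi=1$ shows that near-optimal actions are few. Allowing every $\varphi$ shows that they cannot concentrate on a small set of expensive states. The constants do not depend on $\gamma$, $D$ or $\hat V$, and the theorem applies even when $V^*$ is discontinuous.

### 4.3 Lower Bounds

Call a planner *sound* on a class of MDPs if, for each of them, it has error at most $\varepsilon$ with probability at least $7/8$ when the query state is drawn from $\lambda$. It may know the transitions and call the simulator at any state.

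**Theorem 3.** *For all sufficiently small $\varepsilon$, each bound below holds on some MDP of the stated class with deterministic transitions, Bernoulli rewards, $\hat V=0$, and $\kappa$ depending only on $m$ and $k$.*

*(a) Let $\beta\in(0,2]$, let $k$ be even, and let $D$ be finite. There are $\nu$ and $\mu$ such that every planner sound under Assumptions 1 and 2 has $\int N\,d\lambda=\Omega(\varepsilon^{-2-Dd})$.*

*(b) Consider MDPs with $L$-semiconvex $Q$-functions that satisfy Assumption 2 with $k=2$, where $\mu\le1/m$ and $L\ge16\mu$. Put $K_-=(L/(16\mu))^{m/2}$. Every sound planner has*

$$
\int N\,d\lambda\ge\frac{(K_-\gamma^2)^D}{768\,\varepsilon^2}\quad(D<\infty),\qquad
\int N\,d\lambda=\Omega\Big(\varepsilon^{-\max\{2,\ \ln K_-/\ln(1/\gamma)\}}\Big)\quad(D=\infty).
$$

*(c) In the class of (b), a planner that has error at most $\varepsilon$ with probability at least $3/4$ at every state satisfies*

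$$
\sup_sN(s)=\Omega(\varepsilon^{-2-mD/2})\quad(D<\infty),\qquad
\sup_sN(s)\ge e^{\Omega(\ln^2(1/\varepsilon))}\quad(D=\infty).
$$

For even $k$, part (a) matches Theorem 1(a) up to logarithms. Part (b) shows that a constant exponential in $mD$ is unavoidable.

For the infinite horizon, fix $m,\gamma,\kappa$, let $L/\mu\to\infty$, and choose $\theta=1/\ln(L/\mu)$. The exponents in Theorems 1(b) and 3(b) are then both

$$
(1+o(1))\,\frac{m\ln(L/\mu)}{2\ln(1/\gamma)} .
$$

As in sparse sampling, these classes place no bound on the dimension of the state.

## 5 Application to Control Tasks

Suppose $\mathbb R^m$ acts on $S$ through a Borel map $(y,b)\mapsto y\oplus b$, so that $y\oplus0=y$ and $(y\oplus a)\oplus b=y\oplus(a+b)$. The basic example is an additive input, $y\oplus a=y+Ga$, with any matrix $G$. Put $C_k=5\cdot2^{k-1}-2$.

**Proposition 1.** *Suppose that*

$$
F(s,a)=f(s)\oplus a,\qquad r(s,a)=q(s)+w(F(s,a))-\sum_{i=1}^mc_i(a_i),
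$$

*where $q,w$ are measurable and the $c_i$ are smooth with $|c_i^{(k)}|\ge\mu$ for an integer $k\ge2$. Suppose that $f$, $P$ and each map $y\mapsto y\oplus b$ with $b\in[-1,1]^m$ send $\lambda$ to a measure at most $\kappa_0\lambda$. Then Assumption 2 holds with $\kappa=\kappa_0^{3/2}(2C_k)^m$.*

For volume-preserving dynamics on a torus, $\kappa_0=1$ in every state dimension. The next result verifies both assumptions on $\mathbb R^n$.

**Proposition 2.** *Consider the system*

$$
s'=\Psi(f(s)\oplus a)+\xi,\qquad r(s,a)=q(s)-\sum_ic_i(a_i)
$$

*on $\mathbb R^n$, under the following conditions.*

- *$f$ and $\Psi$ are $C^2$ diffeomorphisms with bounded first and second derivatives and Lipschitz inverses.*
- *$y\oplus a$ is the time-one flow of $\sum_ia_ig_i$. The $C^2$ vector fields $g_i$ commute, and they and their first two derivatives are bounded.*
- *The noise is independent of $(s,a)$ and satisfies $\mathbb E|\xi|^{n+1}<\infty$. It may be zero.*
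- *The $c_i$ are smooth with $c_i''\ge\mu$, and $q$ and $\hat V$ are Lipschitz.*

*Then Assumption 2 holds with $k=2$ and $\lambda(ds)\propto(1+|s|)^{-n-1}ds$. For finite $D$, Assumption 1 holds with $\beta=1$. If $q$ and $\hat V$ are also semiconvex, all $Q_t(s,\cdot)$ are $L$-semiconvex for a common $L$, so we may take $\beta=2$.*

*The same holds for $D=\infty$ if $\gamma\Lambda^2<1$, where $\Lambda\ge1$ is a common Lipschitz constant of the maps $s\mapsto\Psi(f(s)\oplus a)$.*

In a mechanical system with state $(x,v)$, force inputs have the form $g_i=(0,G_i(x))$. Such fields always commute, and full actuation is not needed. For example, Proposition 2 covers the pendulum

$$
v'=v+\alpha_1\sin x+\alpha_2a,\qquad x'=x+\alpha_3v',
$$

without velocity clipping, with a quadratic torque penalty and any bounded, Lipschitz, semiconvex state reward. Nondegenerate Gaussian query distributions are covered by Remark 3.

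In the smooth case, the action cost need not be separable.

**Proposition 3.** *In the semiconvex case of Proposition 2, replace $\sum_ic_i(a_i)$ by any smooth strongly convex $c(a)$. Then Theorem 1 holds with $d=0$, with $\int N\,d\lambda$ in place of $\|N\|$, and with a different constant $K$.*

*Remark 4.* Neither structural condition can simply be dropped. If the action cost is zero, or if $f$ may collapse volume, the bounds of Theorem 3(c) hold on average over states (Appendix D).

## 6 Conclusions

The near-optimality dimension in continuous planning can be bounded from the one-step model. For smooth control systems with strongly convex action costs it is zero on average throughout the search tree. This gives the parametric rate at every fixed depth.

Two gaps remain, both for the infinite horizon. With stochastic transitions, our bound is slightly superpolynomial. For strongly expanding dynamics, Theorem 2 still applies, but the optimal $Q$-function need not be semiconvex, and we do not obtain a polynomial bound.

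## Broader Impact

This work is theoretical and reports no experiments. Its accuracy guarantee holds at every state, but its cost guarantee is an average. A real-time controller based on it would still need a fallback for rare, expensive states.

---

# Supplementary Material

## A Algorithm Details

The subroutine Action uses a confidence parameter $u\ge1$, chosen below.

> **Algorithm 2:** $\mathrm{Action}(t,s,a,\eta)$
>
> 1. If $\eta\ge B$, return $0$.
> 2. Call the simulator $\lceil2u/(\theta\eta)^2\rceil$ times at $(s,a)$, or once if rewards are noiseless. Let $\bar r$ be the mean reward.
> 3. Set $\varepsilon_\ell=2^\ell(1-\theta)\eta/\gamma$ for $\ell\ge0$.
> 4. If transitions are deterministic, return $\bar r+\gamma\,\mathrm{Value}(t+1,s',\varepsilon_0)$, where $s'$ is the observed next state.
> 5. Otherwise, let $J=\min\{\ell\ge0:\varepsilon_\ell\ge B\}$. For each $\ell<J$, draw $n_\ell=\lceil72uJ4^\ell/\theta^2\rceil$ fresh next states $s'$. Let $Y_\ell$ be the mean, over these states, of
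> $$\mathrm{Value}(t+1,s',\varepsilon_\ell)-\mathrm{Value}(t+1,s',\varepsilon_{\ell+1}).$$
> 6. Return $\bar r+\gamma\sum_{\ell<J}Y_\ell$.

All recursive calls use fresh randomness. By induction, the accuracy argument of Value at depth $t$ is at least $\varepsilon\varrho^{-t}$. Hence samples are drawn only at depths below

$$
D_\varepsilon=\min\left\{D,\ \left\lceil\frac{\ln(B/\varepsilon)}{\ln(1/\varrho)}\right\rceil\right\}.
$$

Let $\bar H$ be the value of $H$ at the root, and let $\bar J=\lceil\log_2(B/\varepsilon)\rceil$. Throughout the run, $H\le\bar H$, $J\le\bar J$ and $\eta\ge\varepsilon/2$. Define

$$
Z_1=(\bar H+1)3^m2^{m\bar H},\qquad
Z_2=\left\lceil\frac{8u}{(\theta\varepsilon)^2}\right\rceil+\bar J\left\lceil\frac{72u\bar J4^{\bar J}}{\theta^2}\right\rceil .
$$

Each Value call directly makes at most $Z_1$ Action calls. Each Action call directly makes at most $Z_2$ simulator calls and $2Z_2$ Value calls. So every run contains at most $Z=(4Z_1Z_2)^{D_\varepsilon}$ simulator and Action calls in total.

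Choose $u$ as the least positive integer with

$$
4Z^2e^{-u}\le\delta. \tag{4}
$$

Since $\ln Z=O(D_\varepsilon\ln(u/\varepsilon))$ and $D_\varepsilon=O(\ln(1/\varepsilon))$, we have

$$
u=O\big(D_\varepsilon\ln(1/\varepsilon)+\ln(1/\delta)\big). \tag{5}
$$

## B Proof of Theorem 2

We use the Phragmén–Lindelöf principle in the following form. Suppose a function is holomorphic on $\{\operatorname{Re}z>0\}$, continuous on the closure, and of at most polynomial growth. If its modulus is at most $M$ on the imaginary axis, then it is at most $M$ throughout the half-plane.

Fix $\varphi,\psi\in L^2(\lambda)$ of norm one, and define

$$
g(z)=\int_S\int_Ee^{-z\Delta_t(s,a)}\,\psi(s)\,\varphi(F(s,a))\,\sigma_E(da)\,\lambda(ds).
$$

Assumption 2(b) at $\tau=0$ gives

$$
\int_S\int_E|\psi(s)|\,|\varphi(F(s,a))|\,\sigma_E(da)\,\lambda(ds)\le\kappa .
$$

Since $0\le\Delta_t\le B$, the function $g$ is entire, and $|g(z)|\le\kappa$ when $\operatorname{Re}z\ge0$.

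For real $\tau$, the definition of the gap gives

$$
e^{-\mathrm i\tau\Delta_t(s,a)}=e^{-\mathrm i\tau V_t(s)}\,e^{\mathrm i\tau r(s,a)}\,e^{\mathrm i\tau W_t(F(s,a))}.
$$

Therefore

$$
g(\mathrm i\tau)=\int_S\big(e^{-\mathrm i\tau V_t}\psi\big)\;U_{E,\tau}\big(e^{\mathrm i\tau W_t}\varphi\big)\,d\lambda .
$$

Both functions in parentheses have norm one. Thus $|g(\mathrm i\tau)|\le\kappa(\mu|\tau|)^{-j/k}$ for $\tau\ne0$.

Now consider $(\mu z)^{j/k}g(z)$, using the principal branch. It is holomorphic in the open right half-plane and continuous on its closure. It grows at most polynomially there, and its modulus is at most $\kappa$ on the imaginary axis. Hence $|g(z)|\le\kappa(\mu z)^{-j/k}$ for $z>0$. Taking the supremum over $\psi$ proves (2).

Inequality (3) follows from (2) with $z=m/\eta$, because $\mathbf 1\{\Delta\le\eta\}\le e^me^{-m\Delta/\eta}$.

For the last claim, let $v(s,\eta)$ be the volume of $\{a:\Delta_t(s,a)\le\eta\}$. By (3) with $E=A$ and $\varphi=1$,

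$$
\int\sum_{l\ge1}l^{-2}\big(2^{lm/k}v(s,2^{-l})\big)^2\,\lambda(ds)<\infty .
$$

So $v(s,\eta)=O(\eta^{m/k}\ln(1/\eta))$ for almost every $s$.

The near-optimality dimension is the growth exponent, as $\eta\to0$, of the largest number of disjoint dissimilarity balls of radius $\eta$ inside $\{a:\Delta_t(s,a)\le C\eta\}$, for a fixed constant $C$. For small $\eta$, each such ball in $A$ has volume at least $(\eta/\nu)^{m/\beta}$. Their number is therefore $O(\eta^{-d}\ln(1/\eta))$. ∎

## C Proof of Theorem 1

### C.1 Accuracy

For the analysis, define the *ideal run* by projecting the output of every call $\mathrm{Action}(t,s,a,\eta)$ onto $[Q_t(s,a)-\eta,\ Q_t(s,a)+\eta]$.

**Lemma 1.** *In the ideal run, $\mathrm{Value}(t,s,\varepsilon')$ is always within $\varepsilon'$ of $V_t(s)$. For $1\le h\le H$, every cell in $\mathcal C_h$ consists of actions with gap at most $400\nu_h/\theta$.*

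*Proof.* The returns in step 1 are accurate. Otherwise, write $V=V_t(s)$. Since $\theta\le\frac12$, we have $\nu_h\le\eta_h$. If $C_h^*\in\mathcal C_h$, then

$$
V-\nu_h-\eta_h\le X_{C_h^*}\le M_h\le V+\eta_h .
$$

Thus $X_{C_h^*}\ge M_h-3\eta_h$, and $C_{h+1}^*\in\mathcal C_{h+1}$. By induction the display holds for every $h\le H$. In particular, $|M_H-V|\le\nu_H+\eta_H\le\varepsilon'$.

A cell $C$ retained at level $h$ satisfies $Q_t(s,a_C)\ge M_h-4\eta_h\ge V-6\eta_h$. By Assumption 1(b), all gaps in $C$ are at most $25\eta_h$. So for $h\ge1$, all gaps in the cells of $\mathcal C_h$ are at most $25\eta_{h-1}\le100\eta_h$. If $H\ge1$, minimality of $H$ gives $\nu_H>\theta\varepsilon'/4$, and hence $\eta_h\le4\nu_h/\theta$. ∎

**Lemma 2.** *In the ideal run, conditionally on the history before an Action call, the projection changes that call's output with probability at most $4e^{-u}$.*

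*Proof.* We may assume $\eta<B$. Hoeffding's inequality gives $|\bar r-r(s,a)|\le\theta\eta/2$ except with probability $2e^{-u}$. For deterministic transitions, Lemma 1 bounds the remaining error by $\gamma\varepsilon_0=(1-\theta)\eta$.

For stochastic transitions, Value returns zero at accuracy $\varepsilon_J$. The expectations therefore telescope:

$$
\mathbb E\sum_{\ell<J}Y_\ell=\mathbb E\,\mathrm{Value}(t+1,s',\varepsilon_0).
$$

So $\gamma\sum_\ell Y_\ell$ has bias at most $(1-\theta)\eta$ as an estimate of $W_t(F(s,a))$.

The sampled differences are independent. By Lemma 1, those at level $\ell$ lie in $[-3\varepsilon_\ell,3\varepsilon_\ell]$. The squared ranges of the summands of $\gamma\sum_\ell Y_\ell$ thus add up to at most

$$
\sum_{\ell<J}\frac{36\cdot4^\ell\eta^2}{n_\ell}\le\frac{\theta^2\eta^2}{2u}.
$$

By Hoeffding's inequality, the deviation from the mean exceeds $\theta\eta/2$ with probability at most $2e^{-u}$. The three error bounds sum to $\eta$. ∎

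Couple the actual and ideal runs using the same randomness. By Lemma 2 and (4), they coincide except with probability $4Ze^{-u}\le\delta/Z$. With Lemma 1, this proves the accuracy claim.

Every run costs at most $Z$, so the expected actual cost exceeds the expected ideal cost by at most one. It remains to bound the ideal cost.

### C.2 Average branching

Let $N_t(s,\varepsilon')$ be the expected ideal cost of $\mathrm{Value}(t,s,\varepsilon')$. The expected ideal cost of $\mathrm{Action}(t,s,a,\eta)$ depends on $(s,a)$ only through $y=F(s,a)$. Denote it by $\bar N_t(y,\eta)$.

**Lemma 3.** *For $t<D$ and $\varepsilon'\ge\varepsilon$,*

$$
\|N_t(\cdot,\varepsilon')\|\le K_\varepsilon\sum_{h=0}^H\|\bar N_t(\cdot,\eta_h)\|,
$$

*where*

$$
K_\varepsilon=\kappa(2e)^m\left(1+\Big(\frac{400\nu}{\theta m\mu}\Big)^{1/k}\right)^m\max\Big\{1,\frac{4\nu}{\theta\varepsilon}\Big\}^d .
$$

*Proof.* The numbers $H$ and $\eta_h$ do not depend on $s$. Within one face, the depth-$h$ cores are disjoint. Given the past, each $a_C$ is uniform on its core. By Lemma 1, the expected cost of level $h\ge1$ is therefore at most

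$$
\sum_E2^{(h+1)\dim E}\int_E\mathbf 1\{\Delta_t(s,a)\le400\nu_h/\theta\}\,\bar N_t(F(s,a),\eta_h)\,\sigma_E(da).
$$

By (3) and (1), the norm of this function of $s$ is at most

$$
\kappa e^m\left(2+2\cdot2^{h(1-\beta/k)}\Big(\frac{400\nu}{\theta m\mu}\Big)^{1/k}\right)^m\|\bar N_t(\cdot,\eta_h)\| .
$$

We have $m(1-\beta/k)=\beta d\ge0$ and $2^{\beta h}\le\nu/\nu_H\le4\nu/(\theta\varepsilon)$. So the prefactor is at most $K_\varepsilon$.

At level zero, omit the indicator and use $\|U_{E,0}\|\le\kappa$. The prefactor is then $\kappa4^m\le K_\varepsilon$. ∎

### C.3 Completing the proof of Theorem 1

Define

$$
x_t=\sup_{\varepsilon'\ge\varepsilon\varrho^{-t}}(\varepsilon')^2\,\|N_t(\cdot,\varepsilon')\| .
$$

Then $x_{D_\varepsilon}=0$. Jensen's inequality and Assumption 2(a) give $\|P\varphi\|\le\sqrt\kappa\,\|\varphi\|$.

**Deterministic transitions.** For $\eta\ge(1-\theta)\varepsilon\varrho^{-t}$, Algorithm 2 gives

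$$
\eta^2\|\bar N_t(\cdot,\eta)\|\le\frac{3uB^2}{\theta^2}+\sqrt\kappa\,\frac{\gamma^2}{(1-\theta)^2}\,x_{t+1}. \tag{6}
$$

Here we used that the cost is zero when $\eta\ge B$. Also,

$$
\sum_{h=0}^H\eta_h^{-2}\le\frac{1}{(1-4^{-\beta})(1-\theta)^2(\varepsilon')^2}.
$$

Put $\hat K=\sqrt\kappa\,K_\varepsilon/(1-4^{-\beta})$. Lemma 3 yields

$$
x_t\le\hat K\big(12uB^2\theta^{-2}+\varrho^2x_{t+1}\big).
$$

Unrolling this recursion gives

$$
\|N\|\le1+\frac{12uB^2}{\theta^2\varepsilon^2}\,\hat K\sum_{t<D_\varepsilon}(\hat K\varrho^2)^t . \tag{7}
$$

**Stochastic transitions.** The cost of step 5 has norm at most

$$
\sum_{\ell<J}n_\ell\big(1+2\sqrt\kappa\,x_{t+1}\varepsilon_\ell^{-2}\big).
$$

For $\ell<J$, we have $n_\ell\le73u\bar J4^\ell/\theta^2$ and $4^\ell\eta^2=\gamma^2(1-\theta)^{-2}\varepsilon_\ell^2\le B^2$. Hence (6) holds with its right side multiplied by $\Gamma=146u\bar J^2/\theta^2$. Consequently (7) holds with $\Gamma\hat K$ in place of $\hat K$.

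**Part (a).** We have $D_\varepsilon\le D$ and $\hat K=O(\varepsilon^{-d})$. Equations (5) and (7) give the first two bounds. With noiseless rewards and deterministic transitions, put $y_t=\sup_{\varepsilon'\ge\varepsilon}\|N_t(\cdot,\varepsilon')\|$. Lemma 3 gives $y_t\le K_\varepsilon(\bar H+1)(1+\sqrt\kappa\,y_{t+1})$, with $y_D=0$. This proves the third bound.

**Part (b).** Here $d=0$ and $\hat K\le K$. Since $D_\varepsilon-1\le\ln(B/\varepsilon)/\ln(1/\varrho)$,

$$
\sum_{t<D_\varepsilon}(K\varrho^2)^t\le D_\varepsilon\max\Big\{1,\ (B/\varepsilon)^{\ln K/\ln(1/\varrho)-2}\Big\}.
$$

Substituting into (7) proves the deterministic bound. For fixed $\delta$, we have $\ln\Gamma=O(\ln\ln(1/\varepsilon))$, which gives the stochastic bound. ∎

## D Proof of Theorem 3

### D.1 The instances

Fix an integer $1\le T\le D$, an even $k$, and $\mu\le1/m$. Put $\alpha=6\varepsilon$, and assume

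$$
\alpha\le\mu\gamma^T/8. \tag{8}
$$

Let $\mathbb T=\mathbb R/\mathbb Z$. A state is a pair $(n,z)$, consisting of a clock $n\in\{0,1,\dots\}$ and a register $z=(z_0,\dots,z_{T-1})\in(\mathbb T^m)^T$.

Let $f$ be the identity. The operation $\oplus\,a$ adds $a$ to $z_n$ if $n<T$, and does nothing otherwise. The kernel $P$ increases the clock by one. Under $\lambda$, the clock equals $n$ with probability $2^{-n-1}$, and the register is independent and uniform.

Rewards are Bernoulli with mean

$$
r(s,a)=\tfrac12-c(a)+w(s\oplus a),\qquad c(a)=\frac{\mu}{k!}\sum_ia_i^k .
$$

Proposition 1 applies with $\kappa_0=2$. Equip the register space with the metric

$$
\operatorname{dist}(z,z')^2=\sum_{t<T}\gamma^t|z_t-z'_t|^2,
$$

where the norms denote distances on the torus.

The *null instance* has $w=0$. Its value is the constant $v_0=\frac12\sum_{t<D}\gamma^t$.

Given a finite set $\mathcal Z$ of registers, a shift $\zeta$ and a number $L'>0$, the *alternative* has

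$$
w_\zeta(n,z)=\mathbf 1\{n=T-1\}\,\gamma^{-(T-1)}\Big(\alpha-\frac{L'}2\operatorname{dist}(z,\zeta+\mathcal Z)^2\Big)_+ .
$$

Its bumps have radius $\rho=\sqrt{2\alpha/L'}$. By (8), all mean rewards lie in $[\frac38,\frac58]$.

A trajectory collects a bump at most once. We can therefore write

$$
Q_t(s,a)=\text{const}-c(a)+g(a),\qquad 0\le g\le\alpha\gamma^{-T}, \tag{9}
$$

where $g$ is the supremum, over later actions, of the discounted bump minus the discounted later action costs.

At clock $n<T$, the discounted bump carries the factor $\gamma^{-n}$, while $a$ enters the squared distance with weight $\gamma^n$. So $g$ is a supremum of constants and quadratics with Hessian $-L'I$. It is also Lipschitz, and hence $L'$-semiconvex. Since $\nabla^2c\preceq\mu I$ on $A$, every $Q_t(s,\cdot)$ is $(L'+\mu)$-semiconvex.

### D.2 A testing bound

Fix a distribution of the query state and a distribution of $\zeta$. Suppose that:

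1. every alternative has value at least $v_0+3\varepsilon$ at the query state;
2. for each fixed $y$, the probability over $\zeta$ that $w_\zeta(y)>0$ is at most $p$;
3. on each instance, the planner has error at most $\varepsilon$ with probability at least $3/4$.

Let $\mathbb P_0$ and $\mathbb P_\zeta$ be the laws of the transcript, including the query state. Let $n_0$ be the expected cost under the null, which we may assume finite.

The event that the output is at most $v_0+\varepsilon$ has probability at least $3/4$ under $\mathbb P_0$ and at most $1/4$ under $\mathbb P_\zeta$. By data processing, $\mathrm{KL}(\mathbb P_0\|\mathbb P_\zeta)\ge\frac12\ln3>\frac12$.

For $x,x'\in[\frac14,\frac34]$, the Bernoulli divergence is at most $\frac{16}3(x-x')^2$. Apply the chain rule over simulator calls and average over $\zeta$. Since $\mathbb P_0$ does not depend on $\zeta$, this gives $\frac12\le\frac{16}3\alpha^2\gamma^{-2T}p\,n_0$. Thus

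$$
n_0\ge\frac{\gamma^{2T}}{384\,\varepsilon^2p}. \tag{10}
$$

### D.3 Average states

Define $R$ by $\mu R^k\gamma^{-T(k-2)/2}=\alpha$. By (8), $R\le\gamma^{T/2}$. Let $\mathcal Z$ be a maximal $R$-separated set, and let $\zeta$ be uniform.

From any state with clock zero, some point of $\zeta+\mathcal Z$ can be reached by actions with $\sum_t\gamma^t|a_t|^2\le R^2$. Their discounted cost is at most

$$
\frac\mu2\sum_t\gamma^t|a_t|^k\le\frac\mu2R^2\big(R\gamma^{-T/2}\big)^{k-2}=\frac\alpha2 .
$$

They collect a discounted bump of $\alpha$, so the value is at least $v_0+3\varepsilon$.

The open balls of radius $R/2$ around $\mathcal Z$ are disjoint. They do not wrap around the torus, because $R\le\gamma^{T/2}$. Comparing volumes, we may take $p=(2\rho/R)^{mT}$.

Clock zero has $\lambda$-probability $\frac12$. Conditionally on it, a sound planner succeeds with probability at least $3/4$. By (10), on the null instance,

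$$
\int N\,d\lambda\ge\frac{\gamma^{2T}}{768\,\varepsilon^2}\Big(\frac R{2\rho}\Big)^{mT}. \tag{11}
$$

**Part (a).** Take $T=D$, $\mu=1/m$ and $L'=\alpha^{1-2/\beta}$. Then $\rho=\sqrt2\,\alpha^{1/\beta}$, and $R$ is a constant multiple of $\alpha^{1/k}$. So (11) is $\Omega(\varepsilon^{-2-Dd})$.

It remains to verify Assumption 1 with $\nu$ independent of $\varepsilon$. We use $\nu=2^{k+2}m\gamma^{-D}$. Take the path from Lemma 4, whose cells contain a maximizer $a^*$, and put $x=2^{-h}$.

If $x^\beta\le\alpha$, then $L'x^2\le x^\beta$. Lemma 4 gives both conditions at depth $h$ with error $m(L'+\mu)x^2/2\le mx^\beta$.

If $x^\beta>\alpha$, then (9) gives $|\Delta_t(s,\cdot)-c|\le G$, where $G=\gamma^{-D}x^\beta$. Lemma 4, applied to $-c$, then gives condition (b) with error $x^2/2+5G$. For condition (a), note that $c(a^*)\le G$. Hence, for $b\in C_h^*$,

$$
\Delta_t(s,b)\le G+2^{k-1}\big(c(a^*)+c(b-a^*)\big)\le G+2^{k-1}(G+x^k).
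$$

All these errors are at most $\nu x^\beta$.

**Part (b).** Take $k=2$ and $L'=L/2$. The $Q$-functions are $L$-semiconvex, and $(R/(2\rho))^m=K_-$. For finite $D$, use $T=D$ in (11).

For $D=\infty$, the choice $T=1$ gives $\Omega(\varepsilon^{-2})$. The largest $T$ allowed by (8) is $\ln(1/\varepsilon)/\ln(1/\gamma)-O(1)$, and it satisfies $\gamma^T\ge48\varepsilon$. For this $T$, (11) is $\Omega(K_-^T)$, which gives the other exponent.

### D.4 Worst states

Take $k=2$ and $L'=L/2$. Define a $1$-periodic function by

$$
\phi(x)=\begin{cases}x^2,&|x|\le\frac14,\\[2pt] \frac18-(\frac12-|x|)^2,&\frac14\le|x|\le\frac12.\end{cases}
$$

It is $C^1$ and $2$-semiconvex, and $0\le\phi(x)\le\min\{x^2,\frac18\}$.

In both the null and the alternatives, add $\mathbf 1\{n<T\}\frac\mu2\sum_i\phi(z_{n,i})$ to $w(n,z)$. Mean rewards remain in $[\frac14,\frac34]$. An action affects this new term only at the current step, so the semiconvexity constant is at most $L'+2\mu\le L$.

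At the state $(0,0)$, the null value is still $v_0$. Every choice of the first $T$ actions in $[-\frac14,\frac14]^{mT}$ is now optimal. Take $\mathcal Z=\{0\}$ and $\zeta$ uniform on that cube. Each alternative has value at least $v_0+\alpha$.

A ball of radius $\rho$ lies in a box of side $2\rho\gamma^{-T/2}$, so we may take

$$
p=\big(4\rho\gamma^{-T/2}\big)^{mT}=\Big(\frac{384\,\varepsilon}{L\gamma^T}\Big)^{mT/2}.
$$

Apply (10) with $T=D$ for finite $D$, and with $T=\lfloor\ln(1/\varepsilon)/(2\ln(1/\gamma))\rfloor$ for $D=\infty$. Condition (8) holds for small $\varepsilon$ in both cases. This proves part (c). ∎

For Remark 4, either remove both $c$ and the term involving $\phi$, or keep both and let $f$ reset $z_n$ to zero at clock $n$. In either case the same argument applies at every state with clock zero.

## E Technical Lemmas and Proofs for Section 5

**Lemma 4.** *Let $Q:A\to\mathbb R$ be bounded, and put $\Delta=\sup Q-Q$. The two conditions of Assumption 1 hold for $\Delta$, along a path of cells containing a maximizer, in each of these cases:*

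*(i) $\Delta(b)\le\Delta(a)+\max\{\Delta(a),\nu\|a-b\|_\infty^\beta\}$ for all $a,b\in A$;*

*(ii) $Q$ is $L$-semiconvex, $\beta=2$ and $\nu=mL/2$.*

*Proof.* In case (i), the hypothesis shows that any limit point $a^*$ of a maximizing sequence has $\Delta(a^*)=0$. Taking $a=a^*$ gives condition (a). Condition (b) is immediate.

In case (ii), let $a^*$ be a maximizer, and let $E$ be the face whose relative interior contains it. Semiconvexity provides a vector $p$ parallel to $E$ such that

$$
Q(b)\ge Q(a^*)+\langle p,b-a^*\rangle-\tfrac L2|b-a^*|^2\qquad(b\in E).
$$

Maximality forces $p=0$. So nested cells of $E$ containing $a^*$ satisfy (a).

For (b), let $a\in C^\circ$ and $b\in C$. Then $b'=(4a-b)/3$ lies in $C$, and $a=\frac14b+\frac34b'$. Semiconvexity gives

$$
\Delta(a)\ge\tfrac14\Delta(b)+\tfrac34\Delta(b')-\tfrac{3L}{32}|b-b'|^2 .
$$

Now use $\Delta(b')\ge0$ and $|b-b'|^2\le m4^{-h}$. ∎

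**Lemma 5** (van der Corput; Stein, 1993, Chapter VIII, Proposition 2). *If $k\ge2$ and a smooth real function $\phi$ satisfies $|\phi^{(k)}|\ge M>0$ on a bounded interval $I$, then $|\int_Ie^{\mathrm i\phi(x)}dx|\le C_kM^{-1/k}$.*

**Proof of Proposition 1.** The factors $e^{\mathrm i\tau q}$ and $e^{\mathrm i\tau w}$ preserve norms, and composition with $f$ has norm at most $\sqrt{\kappa_0}$. Write $c(a)=\sum_ic_i(a_i)$. It remains to bound

$$
\tilde U\psi(y)=\int_Ee^{-\mathrm i\tau c(a)}\psi(y\oplus a)\,\sigma_E(da).
$$

We use the transference argument of Calderón (1968). The corresponding convolution on $\mathbb R^m$ has Fourier multiplier

$$
\omega\mapsto\int_Ee^{\mathrm i(\langle\omega,a\rangle-\tau c(a))}\sigma_E(da).
$$

Up to a factor of modulus one, this is a product of $j$ one-dimensional integrals. The linear term does not affect $k$-th derivatives. By Lemma 5 and Plancherel's theorem, the convolution has norm at most $M=\min\{1,C_k(\mu|\tau|)^{-1/k}\}^j$ on $L^2(\mathbb R^m)$.

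Apply it to $b\mapsto\psi(y\oplus b)\mathbf 1\{b\in[-1,1]^m\}$. Since $A+A=[-1,1]^m$,

$$
\int_A|\tilde U\psi(y\oplus x)|^2dx\le M^2\int_{[-1,1]^m}|\psi(y\oplus b)|^2db .
$$

Integrate in $y$ against $\lambda$. The right side is at most $M^22^m\kappa_0\|\psi\|^2$. The left side is at least $\kappa_0^{-1}\|\tilde U\psi\|^2$, by the hypothesis for the inverse maps $y\mapsto y\oplus(-x)$.

Therefore $\|U_{E,\tau}\|\le\kappa_0^{3/2}2^{m/2}M$, which gives Assumption 2(b). Part (a) holds because $\kappa_0\le\kappa$. ∎

**Proof of Proposition 2.** Let $\pi(s)=(1+|s|)^{-n-1}$. For a bi-Lipschitz diffeomorphism $f$, both $\pi(f^{-1}(y))/\pi(y)$ and $|\det Df^{-1}|$ are bounded. So $f$ sends $\lambda$ to at most a constant multiple of $\lambda$. The same holds for $\Psi$, and uniformly for the flows $y\mapsto y\oplus b$ with $b\in[-1,1]^m$.

The noise is handled by $\pi(y-\xi)\le(1+|\xi|)^{n+1}\pi(y)$. Proposition 1 now gives Assumption 2.

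For smoothness, we use three standard facts.

- Averaging translates of a function preserves its Lipschitz and semiconvexity constants.
- Suprema and uniform limits preserve common bounds on these constants.
- Let $V$ be $\ell$-Lipschitz and $M$-semiconvex, and let $\Phi$ have first and second derivatives bounded by $\Lambda$ and $\Lambda_2$. Then $V\circ\Phi$ is $\ell\Lambda$-Lipschitz and $(M\Lambda^2+\ell\Lambda_2)$-semiconvex.

The map $\Phi(s,a)=\Psi(f(s)\oplus a)$ has bounded first and second derivatives on $\mathbb R^n\times A$. So the Lipschitz constants $\ell_t$ of $V_t$ and, in the semiconvex case, the semiconvexity constants $M_t$ satisfy

$$
\ell_t\le C+\gamma\Lambda\ell_{t+1},\qquad M_t\le C+\gamma(\Lambda^2M_{t+1}+\Lambda_2\ell_{t+1}),
$$

where $C$ depends only on $q$. They are finite for finite $D$. If $\gamma\Lambda^2<1$, they are bounded independently of $D$, and the bounds pass to $V^*$. Applying the third fact in the variable $a$, followed by Lemma 4, completes the proof. ∎

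**Proof of Proposition 3.** Let $\nabla^2c\succeq\mu I$. The smoothness argument above did not use separability. It gives $L\ge\mu$ such that $\nabla^2c\preceq LI$ and every function $b\mapsto W_t(y\oplus b)$ is $L$-semiconvex on $[-1,1]^m$. Let $\kappa_0$ be the volume constant from the same proof.

For each $y$, let $I(y)$ be the set of $a\in A$ such that

$$
W_t(y\oplus(b-a))-c(b)\le W_t(y)-c(a)+\eta\qquad\text{for all }b\in A.
$$

Then $\Delta_t(s,a)\le\eta$ exactly when $a\in I(F(s,a))$.

Let $p$ be a subgradient at $0$ of the convex function $b\mapsto W_t(y\oplus b)+L|b|^2/2$. For $a\in I(y)$ and $b\in A$,

$$
\langle p-\nabla c(a),\,b-a\rangle\le\eta+L|b-a|^2 .
$$

Take $a,a'\in I(y)$ and $x=\mu/(4L)$. Substitute $b=a+x(a'-a)$, do the same with $a$ and $a'$ exchanged, and add. The vector $p$ cancels, and strong convexity gives

$$
\mu|a-a'|^2\le2\eta/x+2Lx|a-a'|^2 .
$$

Thus $\operatorname{diam}I(y)\le4\sqrt{L\eta}/\mu$.

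Each map $F(\cdot,a)$ sends $\lambda$ to at most $\kappa_0^2\lambda$. By Fubini's theorem, for $\varphi\ge0$ and a $j$-dimensional face $E$,

$$
\int_S\int_E\mathbf 1\{\Delta_t(s,a)\le\eta\}\,\varphi(F(s,a))\,\sigma_E(da)\,\lambda(ds)\le\kappa_0^2\Big(\frac{16L\eta}{\mu^2}\Big)^{j/2}\int\varphi\,d\lambda .
$$

This is (3) in $L^1(\lambda)$, with $k=2$ and different constants. The operators $P$ and $U_{E,0}$ are also bounded on $L^1(\lambda)$. Appendix C uses only these three bounds, the triangle inequality and monotonicity of the norm, so it applies with the $L^1$ norm. ∎
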